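\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\itshape}{\par\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\dist}{\operatorname{dist}}

\title{Counting a Neighbor Twice:\\ A Sharp Threshold for Deterministic Coloring of Cluster Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed algorithms with $O(\log n)$-bit messages are commonly derandomized through pessimistic estimators that contain one term per neighbor. We ask what can still be derandomized when the same neighbor may be counted more than once. This happens in a \emph{cluster graph}, obtained from the network by contracting disjoint stars of at most $s$ nodes each.

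For coloring, we show that a fast deterministic algorithm must pay for every repetition. Let $\Delta$ be the maximum degree of the cluster graph, known to the nodes, and fix $s\ge2$ and $\eps\in(0,1)$. A coloring with $\lceil(1+\eps)s\Delta\rceil$ colors can be found deterministically in $O(\log^2 n)$ rounds of the broadcast congested clique, and in $O(D\log^2 n)$ rounds of CONGEST, where $D$ is the diameter. With $(1-\eps)s\Delta$ colors, every deterministic algorithm in either model needs $\Omega(n/\log n)$ rounds, on networks with $D\le4$ and $\Delta=\Theta(n)$.

In particular, contracting a matching makes deterministic $(\Delta+1)$-coloring take $\Omega(n/\log n)$ rounds, on instances that a known randomized CONGEST algorithm colors in $O(\log^* n)$ rounds. A maximal independent set of the same instances can be found deterministically in polylogarithmic time.

In addition, we prove a deterministic $\Omega(n/\log n)$ bound for distance-$2$ coloring with $(4/3-\eps)\Delta_2$ colors, where $\Delta_2$ is a known upper bound on the degrees of $G^2$. We also show that a deterministic semi-streaming algorithm for $(\Delta+1)$-coloring needs nearly linearly many passes if an edge may appear twice in the stream.
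\end{abstract}

\section{Introduction}

\subsection{Motivation}
Censor-Hillel, Parter and Schwartzman~\cite{CPS16} showed how to remove randomness from local algorithms without using large messages. They generate the random choices from a short seed and fix its bits by the method of conditional expectations. The quantity that guides this search is a pessimistic estimator, built from sums over the neighbors of each node. Sums are well suited to small messages, since they can be evaluated in pieces and then added up.

A sum is a good estimator only if it does not count the same event too many times. Avoiding double counting is in fact the first obstacle that~\cite{CPS16} addresses for maximal independent set (MIS). There, each node knows the list of its neighbors. Now suppose that the vertices of the problem are clusters of nodes, such as the stars formed in the first iteration of the spanner construction in~\cite{CPS16}. Two members of a cluster may be adjacent to the same other cluster, and then a sum over the members counts that neighbor twice. A randomized algorithm that tries a color and listens for objections is unaffected, since two objections mean the same as one. The estimator, however, doubles.

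This raises the question that we study: \emph{is the loss caused by counting a neighbor twice a defect of the estimator, or does every fast deterministic algorithm suffer it?} We show that for coloring the loss is unavoidable, and that the naive estimator is optimal up to a factor of $1+\eps$ in the number of colors.

\subsection{Our Contribution}
The network $G$ has $n$ nodes and diameter $D$, and is partitioned into \emph{clusters}. Each cluster has at most $s$ nodes, one of which is adjacent to all the others. The \emph{cluster graph} is the simple graph in which two clusters are adjacent if an edge of $G$ joins them. The nodes know a bound $\Delta$ on its maximum degree. For $s=1$ the cluster graph is $G$, and for $s=2$ it is $G$ with a matching contracted.

\paragraph{Coloring cluster graphs:}
A cluster sees at most $s\Delta$ neighbors when repetitions are counted. A direct use of the method of~\cite{CPS16} therefore gives the following baseline.

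\newcommand{\ThmUpper}{
For $1/n\le\eps\le1$, a cluster graph can be colored deterministically with $\lceil(1+\eps)s\Delta\rceil$ colors in $O(\eps^{-1}\log^2 n)$ rounds of the broadcast congested clique, and in $O(\eps^{-1}D\log^2 n)$ rounds of CONGEST.
}
\begin{theorem}\label{thm:upper}\ThmUpper\end{theorem}

Our main result is that, just below $s\Delta$ colors, the complexity for constant $s$ jumps to nearly linear in $\Delta$. It applies to all deterministic algorithms, with unlimited local computation.

\newcommand{\ThmLower}{
There is a constant $c>0$ such that the following holds for all $\eps\in(0,1)$ and all integers $s\ge2$, $\Delta\ge1$ and $b\ge\log(s^2\Delta)$. A deterministic algorithm with $b$-bit messages, in CONGEST or in the broadcast congested clique, that colors cluster graphs with at most $(1-\eps)s\Delta$ colors needs at least
\[
\frac{c\,\Delta}{b\,(s/\eps)^4\log(s/\eps)}-1
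\]
rounds. This holds on networks with at most $s^2\Delta$ nodes and diameter at most $4$, whose cluster graph has maximum degree exactly $\Delta$.
}
\begin{theorem}\label{thm:lower}\ThmLower\end{theorem}

With $O(\log n)$-bit messages and fixed $\eps$, the bound is polynomial as long as $s\le\Delta^{1/4-\gamma}$ for a constant $\gamma>0$. The threshold at $s\Delta$ is thus sharp throughout this range. Taking $s=2$ and $\eps=1/4$ gives the following.

\begin{corollary}\label{cor:matching}
With clusters of at most two nodes and $O(\log n)$-bit messages, deterministic $(\Delta+1)$-coloring of cluster graphs needs $\Omega(n/\log n)$ rounds in CONGEST and in the broadcast congested clique, on networks with $D\le4$ and $\Delta=\Theta(n)$.
\end{corollary}

For comparison, Flin, Halld\'orsson and Nolin~\cite{FHN24} give a randomized CONGEST algorithm for this problem that takes $O(\log^* n)$ rounds whenever $\Delta=\Omega(\log^{21}n)$. With unbounded messages, the deterministic algorithm of Ghaffari and Kuhn~\cite{GK21} takes $O(\log^2\Delta\log n)$ rounds. So the problem is easy with either randomness or large messages, and hard without both. To our knowledge, no superpolylogarithmic lower bound was known for it.

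Corollary~\ref{cor:matching} is tight in the broadcast congested clique, where the adjacency matrix can be broadcast in $O(n/\log n)$ rounds. In CONGEST it is tight up to polylogarithmic factors: one round of~\cite{GK21} on the cluster graph can be simulated in $O(\Delta)$ rounds, by relaying all messages of a cluster through its center.

\paragraph{Maximal independent set:}
Coloring is usually regarded as no harder than MIS, and~\cite{CPS16} derives its coloring result by the classical reduction, which makes $\Delta+1$ copies of each vertex. On cluster graphs with small clusters, deterministic MIS is exponentially easier than $(\Delta+1)$-coloring. For MIS, repetitions only slow down the progress that the estimator guarantees.

\newcommand{\ThmMIS}{
An MIS of a cluster graph can be computed deterministically in $O(s\log^3 n)$ rounds of the broadcast congested clique, and in $O(sD\log^3 n)$ rounds of CONGEST.
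}
\begin{theorem}\label{thm:mis}\ThmMIS\end{theorem}

\paragraph{Distance-2 coloring:}
Repetitions also occur without clusters, because two nodes may be joined by several paths of length two. Halld\'orsson, Kuhn and Maus~\cite{HKM20} color $G^2$ deterministically in polylogarithmically many CONGEST rounds with $(1+\eps)\Delta(G)^2$ colors, a number that bounds the paths leaving a node. A randomized algorithm needs only a bound $\Delta_2$ on the number of distinct nodes within distance two. In each phase, every uncolored node tries a random color out of $\lceil(1+\eps)\Delta_2\rceil$ and its neighbors report any clash. For fixed $\eps$, this ends within $O(\log n)$ CONGEST rounds with high probability. We show that this algorithm has no fast deterministic counterpart.

\newcommand{\ThmSquare}{
Fix $\eps\in(0,1/3)$. A deterministic algorithm with $O(\log n)$-bit messages that is given an upper bound $\Delta_2$ on the maximum degree of $G^2$, and colors $G^2$ with at most $(4/3-\eps)\Delta_2$ colors, needs $\Omega(n/\log n)$ rounds. This holds in CONGEST and in the broadcast congested clique, on networks of diameter at most $3$.
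}
\begin{theorem}\label{thm:square}\ThmSquare\end{theorem}

\paragraph{Streams with repeated edges:}
When each edge appears once in a stream, a $(\Delta+1)$-coloring can be found deterministically with $n\,\mathrm{polylog}\,n$ bits of memory in $O(\log\Delta\log\log\Delta)$ passes~\cite{ACGS23}. If edges may appear twice, the same memory requires $n/\mathrm{polylog}\,n$ passes.

\newcommand{\ThmStream}{
Fix $\eps\in(0,1)$, and let $\Delta=\lfloor(1+\eps/4)n/2\rfloor$. Suppose that a deterministic algorithm with $r$ passes and $M$ bits of memory colors every $n$-vertex graph of maximum degree at most $\Delta$ with at most $(2-\eps)\Delta$ colors, from any stream that lists each edge once or twice. Then $rM=\Omega(n^2)$.
}
\begin{theorem}\label{thm:stream}\ThmStream\end{theorem}

All three lower bounds follow from one statement about communication, Theorem~\ref{thm:main}. Suppose that each of $k$ players holds a graph of density about $1/k$. The graphs might partition the complete graph, or they might nearly coincide. We construct a transcript that leaves both possibilities open at almost every vertex. The players then cannot certify a single non-edge outside a small set of vertices, even when they are promised that every degree in the union is small.

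\subsection{Related Work}

\paragraph{Derandomization with small messages.}
The method of~\cite{CPS16} builds on the parallel derandomization of Luby~\cite{Lub93}. It has since led to deterministic $(\Delta+1)$-coloring in polylogarithmic time in CONGEST~\cite{BKM20} and in constant time in the congested clique~\cite{CDP20}. With unbounded messages, every locally checkable problem can be derandomized at a polylogarithmic cost~\cite{GHK18,RG20}. The power of randomness under bandwidth restrictions was raised as a direction in~\cite{CPS16}, and Maus, Peltonen and Uitto~\cite{MPU23} ask which problems can be derandomized in CONGEST. Balliu et al.~\cite{BCMOS21} construct a locally checkable problem that is much harder with small messages than with large ones, but it is hard for randomized algorithms too.

\paragraph{Coloring cluster graphs.}
The closest earlier work is on the randomized side. A polylogarithmic algorithm for $(\Delta+1)$-coloring cluster graphs was given by Flin et al.~\cite{FGHKN24} and improved in~\cite{FHN24}. The latter paper identifies double counting as a central difficulty, and overcomes it with random fingerprints. It asks whether coloring becomes harder when the input graph differs from the network, and shows that for randomized algorithms and large degrees it does not. Theorem~\ref{thm:lower} gives the opposite answer for deterministic algorithms.

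\paragraph{Coloring in streaming and communication models.}
Assadi, Chen and Khanna~\cite{ACK19} find a $(\Delta+1)$-coloring in one randomized semi-streaming pass. Deterministic single-pass lower bounds were proved by Assadi, Chen and Sun~\cite{ACS22} for coloring and by Ye~\cite{Ye25} for independent sets. Those bounds hold without repeated edges, a setting in which polylogarithmically many passes suffice~\cite{ACGS23}. Flin and Mittal~\cite{FM24} give a randomized $O(n)$-bit coloring protocol for two players who partition the edges.

\paragraph{Lower bound techniques.}
Approximating the size of a union is known to be hard deterministically~\cite{AMS99,CK16}. This explains why a cluster cannot compute its degree, but a coloring algorithm need not compute degrees. Our adversary adapts the thickness and projection argument of Raz and McKenzie~\cite{RM99}; see also G\"o\"os, Pitassi and Watson~\cite{GPW15}. That argument works with disjoint blocks of coordinates, whereas our blocks are stars, which overlap. Lemma~\ref{lem:talagrand} is a variant of Talagrand's one-sided concentration inequality for two-point spaces~\cite{Tal95}, and we prove it by his induction method.

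\section{Preliminaries and Notation}
Logarithms are to base $2$. For a finite ground set, $\mu_p$ is the distribution of a random subset that contains each element independently with probability $p$. We use the Chernoff bound $\Pr[B\ge\E B+t]\le\exp(-t^2/(2\E B+t))$ for a binomial variable $B$.

\paragraph{The models.}
Computation proceeds in synchronous rounds, and messages have $b$ bits, with $b=\Theta(\log n)$ unless stated otherwise. In CONGEST, a node may send a different message to each neighbor. In the broadcast congested clique, a node sends one message per round, which all nodes receive. Nodes have $O(\log n)$-bit identifiers and know those of their neighbors. Each cluster has a designated \emph{center} that is adjacent to its other members. Every node knows its center and the parameters $n$, $s$ and $\Delta$. The center produces the output of the cluster. A coloring with $C$ colors is a proper coloring with values in $\{1,\dots,C\}$.

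\paragraph{Blackboard protocols.}
Each of $k$ players holds a private input, and they write bits on a common blackboard. The bits written so far determine whether the transcript is complete and, if it is not, who writes next. The next bit depends on the blackboard and on the input of that player. The \emph{cost} is the maximum length of a transcript. An input of player $i$ is \emph{consistent} with a partial transcript $\pi$ if it makes player $i$ write the next bit of $\pi$ at every proper prefix where that player speaks. If all $k$ inputs are consistent with a complete transcript $\pi$, then together they produce $\pi$.

\paragraph{The method of conditional expectations.}
For $t=O(\log n)$, a seed of $O(\log n)$ bits specifies a hash function from identifiers to $\{0,\dots,2^t-1\}$ whose values are uniform and pairwise independent~\cite[Corollary 3.34]{Vad12}. The seed search of~\cite{CPS16} can be stated as follows.

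\begin{lemma}\label{lem:seed}
Let $\Psi=\sum_x\psi_x$, where for each node $x$, $\psi_x$ is an integer-valued function of an $O(\log n)$-bit seed with $|\psi_x|\le n^{O(1)}$. Suppose that, for any prefix of the seed known to all nodes, every node $x$ can learn $\E[\psi_x\mid\text{prefix}]$ in $O(1)$ rounds. Then the nodes can agree on a seed with $\Psi\le\E\Psi$ in $O(\log n)$ rounds of the broadcast congested clique, or in $O(D\log n)$ rounds of CONGEST. The same holds for $\Psi\ge\E\Psi$.
\end{lemma}
\begin{proof}
Each conditional expectation fits in $O(\log n)$ bits. For both values of the next seed bit, the nodes add up these expectations, by broadcast or along a BFS tree. They then keep the better value.
\end{proof}

\section{Lower bounds for deterministic coloring}

\subsection{The communication needed to certify non-edges}
Let $V$ be a set of $m$ vertices and let $K=\binom V2$. Player $i\in\{1,\dots,k\}$ holds a set $E_i\subseteq K$, and these sets may overlap. The \emph{union} is the graph $(V,E_1\cup\dots\cup E_k)$. This subsection proves the following.

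\begin{theorem}\label{thm:main}
Let $k\ge2$, $\eps\in(0,1)$ and $\kappa=k/\eps$, and let $m\ge2$ satisfy $m\ge2^{11}\kappa^2\log m$. For every deterministic protocol of cost
\[
T\le\frac{m^2}{2^{21}\kappa^4\log\kappa}
\]
there are a complete transcript $\pi$ and a set $W\subseteq V$ with $|W|\le\eps m/k$ such that the following holds. For all distinct $u,v\in V\setminus W$, some input with transcript $\pi$ has a union that contains $uv$ and has maximum degree at most $(1+\eps)m/k$.
\end{theorem}

\paragraph{The challenge.}
If the players' sets partition $K$, then every pair is an edge, but the degrees are far too large. We would like to lower the degrees without changing the transcript. There are three obstacles.
\begin{enumerate}
\item[(C1)] The protocol may inspect one vertex completely, after which its degree cannot be changed. More generally, every input has either a $(\Delta+1)$-coloring or a vertex of degree above $\Delta$, and both have certificates of $O(m\log m)$ bits. Hence a fooling-set argument for coloring cannot give the bound that we need. The adversary must lower the degree of a vertex \emph{before} the protocol learns too much about it.
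\item[(C2)] Such interventions create non-edges, so they must be rare. All other pairs must remain possible edges, including the pairs that the protocol has examined.
\item[(C3)] In the end, every vertex must have small degree. Changing the edges at one vertex also changes the degrees of the others.
\end{enumerate}

\paragraph{Parameters and stars.}
Set
\[
p=\frac1k,\qquad d=\frac mk,\qquad \delta=\frac\eps4,\qquad
\sigma=\frac{\delta d}{k},\qquad
\theta=\frac{\delta\sigma}{2}=\frac{m}{32\kappa^2},\qquad
\ell=\log\frac m\theta,\qquad
L=\Big\lfloor\frac{\theta}{32\ell}\Big\rfloor .
\]
The assumption on $m$ gives $\theta\ge64\log m$ and $k\le m$. Since $\kappa\ge2$ and $\ell=5+2\log\kappa$, we have $7\le\ell\le7\log\kappa$. Also $\ell\le\log m$, so $L\ge2$, and therefore $L\ge\theta/(64\ell)$. It follows that
\begin{equation}\label{eq:params}
T\le\frac{\theta^2}{256\,\ell}\le\frac{\theta L}{4}
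\qquad\text{and}\qquad
2L\le\theta\le\delta d .
\end{equation}

For $w\in Z\subseteq V$ with $|Z|\le2L$, the \emph{star} with \emph{root} $w$ and excluded set $Z$ is
\[
S(w,Z)=\{wu: u\in V\setminus Z\}.
\]
In this subsection, the word star always means a set of this form. A star contains all but at most $2L$ of the pairs at its root. For $t=\theta/(16\ell)\ge2L$, the number of sets $Z$ is at most $(em/t)^t=(16e\ell\,2^\ell)^t\le2^{3\ell t}\le2^{\theta/4}$. Hence
\begin{equation}\label{eq:stars}
\text{there are at most } m\,2^{\theta/4}\text{ stars.}
\end{equation}

\paragraph{Tool 1: Making the players' neighborhoods overlap.}
To lower a degree, we choose a random set of slightly more than $d$ vertices and let every player move almost all of its neighbors into that set. The next lemma shows that this is possible whenever a player has enough options. For a family $\cA$ of sets, let $\dist(\cA,\Gamma)=\min_{z\in\cA}|z\setminus\Gamma|$.

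\begin{lemma}\label{lem:talagrand}
Let $\cA$ be a nonempty family of subsets of a finite set, and let $1\le\lambda<1/p$. If $\Gamma\sim\mu_{\lambda p}$, then $\E\big[\lambda^{\dist(\cA,\Gamma)}\big]\le1/\mu_p(\cA)$.
\end{lemma}
\begin{proof}
We use induction on the size of the ground set. The claim is trivial if it is empty. Otherwise, fix an element $g$ and let
\[
\cA_0=\{z\in\cA: g\notin z\},\qquad \cA_1=\{z\setminus\{g\}: g\in z\in\cA\}.
\]
Let $a_0,a_1$ be their $\mu_p$-measures on the smaller ground set, so that $\mu_p(\cA)=(1-p)a_0+pa_1$. Let $d_j=\dist(\cA_j,\Gamma\setminus\{g\})$, which is infinite if $\cA_j$ is empty. Then $\dist(\cA,\Gamma)$ equals $\min\{d_0,d_1\}$ if $g\in\Gamma$, and $\min\{d_0,d_1+1\}$ otherwise. With $\rho=\lambda p$ and $1/0=\infty$, the induction hypothesis gives
\[
\E\big[\lambda^{\dist(\cA,\Gamma)}\big]\le
\rho\min\Big\{\frac1{a_0},\frac1{a_1}\Big\}+(1-\rho)\min\Big\{\frac1{a_0},\frac\lambda{a_1}\Big\}.
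\]
If $a_0\ge a_1$, the right side is $1/a_0\le1/\mu_p(\cA)$. Otherwise, let $t=a_0/a_1\in[0,1)$. The right side multiplied by $\mu_p(\cA)$ is
\[
f(t)=\big(\rho+(1-\rho)\min\{1/t,\lambda\}\big)\big(p+(1-p)t\big).
\]
The function $f$ is increasing on $[0,1/\lambda]$ and convex on $[1/\lambda,1]$. Since $f(1/\lambda)=1-(\lambda-1)^2p^2$ and $f(1)=1$, we get $f(t)\le1$.
\end{proof}

Let $S$ be a star with root $w$, and let $\Gamma\subseteq V$. A set $y\subseteq K$ \emph{fits $\Gamma$ on $S$} if at most $\sigma$ pairs $wu\in y\cap S$ have $u\notin\Gamma$. We call $\Gamma$ a \emph{host} for families $\cA_1,\dots,\cA_k\subseteq2^S$ if $|\Gamma|\le(1+2\delta)d$ and every $\cA_i$ has a member that fits $\Gamma$ on $S$. Since $k\sigma=\delta d$, if $|\Gamma|\le(1+2\delta)d$ and $y_1,\dots,y_k$ all fit $\Gamma$ on $S$, then
\begin{equation}\label{eq:fit}
|(y_1\cup\dots\cup y_k)\cap S|\le(1+3\delta)d .
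\end{equation}

\begin{lemma}\label{lem:host}
Let $S$ be a star, and let $\cA_1,\dots,\cA_k\subseteq2^S$ satisfy $\mu_p(\cA_i)\ge2^{-\theta}$. A subset $\Gamma\sim\mu_{(1+\delta)p}$ of $V$ is a host for these families except with probability at most $(k+1)2^{-\theta}<1/(2m)$.
\end{lemma}
\begin{proof}
Identify each pair $wu\in S$ with the vertex $u$. By Lemma~\ref{lem:talagrand}, Markov's inequality and $1+\delta\ge2^\delta$,
\[
\Pr[\dist(\cA_i,\Gamma)>\sigma]\le2^{\theta}(1+\delta)^{-\sigma}\le2^{\theta-\delta\sigma}=2^{-\theta}.
\]
By the Chernoff bound, $|\Gamma|>(1+2\delta)d$ has probability at most $e^{-\delta^2d/3}=e^{-2k\theta/3}\le2^{-\theta}$. A union bound gives the claim, and the last inequality follows from $\theta\ge64\log m$.
\end{proof}

\paragraph{Tool 2: Thick families.}
We next define what it means for a player to have enough options at every vertex. Fix sets $\Gamma_1,\dots,\Gamma_L\subseteq V$, which will be chosen at random.

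A \emph{state} consists of a partial transcript $\pi$ and a sequence $S_1,\dots,S_j$ of \emph{closed} stars with distinct roots, where $j<L$. Let $W$ be the set of these roots, and let $R=K\setminus(S_1\cup\dots\cup S_j)$. An input $E$ of player $i$ is \emph{legal} if it is consistent with $\pi$ and fits $\Gamma_t$ on $S_t$ for every $t\le j$. Define
\[
\cP_i=\{E\cap R: E\text{ is a legal input of player }i\}.
\]
Thus the edges in the closed stars are never fixed. They may be chosen according to the rest of the input, provided that they fit.

A star $S(w,Z)$ is \emph{open} if $w\notin W$ and $W\subseteq Z$. Every pair in a closed star has an endpoint in $W$, and no pair in an open star does. Hence open stars are contained in $R$.

\begin{definition}
For $\cF\subseteq2^R$, $y\subseteq R$ and an open star $S$, the \emph{fiber} of $\cF$ at $y$ along $S$ is $\{z\subseteq S:(y\setminus S)\cup z\in\cF\}$. The family $\cF$ is \emph{thick} if this fiber has $\mu_p$-measure at least $2^{-\theta}$ for every $y\in\cF$ and every open star $S$.
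\end{definition}

We \emph{peel} a family as follows. While it is not thick, take the first pair $(y,S)$ that violates the definition, in some fixed order. Delete all remaining members that agree with $y$ outside $S$, and say that they are \emph{peeled along $S$}. What remains of $\cF$ at the end is denoted $\core(\cF)$. We use two properties.
\begin{enumerate}
\item[(P1)] The family $\core(\cF)$ is thick and contains every thick subfamily of $\cF$. Indeed, while a thick subfamily is intact, none of its members can be deleted.
\item[(P2)] Let $\cQ$ be the family of members peeled along $S$. Every fiber of $\cQ$ along $S$ has measure less than $2^{-\theta}$, because its members were all deleted in a single step.
\end{enumerate}

\paragraph{Tool 3: A random partition as a reference input.}
Assign each pair in $K$ to a uniformly random player, independently, and let $X_i$ be the set of pairs assigned to player $i$. The sets $X_i$ cover $K$, and each has distribution $\mu_p$. Independently, draw $\Gamma_1,\dots,\Gamma_L$ as independent subsets of $V$ with distribution $\mu_{(1+\delta)p}$. None of these sets changes afterwards. The adversary maintains two invariants:
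\begin{enumerate}
\item[(I1)] $X_i\cap R\in\core(\cP_i)$ for every player $i$.
\item[(I2)] $|\Gamma_t|\le(1+2\delta)d$ for every closed star $S_t$.
\end{enumerate}
Invariant (I1) keeps every pair in $R$ possible. The randomness of the partition will bound the number of closed stars. Together, these address (C2).

\paragraph{Adversary description.}
Initially $\pi$ is empty and no star is closed. Then $\cP_i=2^K$, so the invariants hold. The adversary looks one bit ahead, and closes a star if that bit would violate (I1). This addresses (C1).

\begin{framed}
\noindent While $\pi$ is not complete, let $S_1,\dots,S_j$ be the closed stars, let $i$ be the next speaker, and do the following.
\begin{enumerate}
\item For $\beta\in\{0,1\}$, let $\cP_i^\beta$ be the family $\cP_i$ of the state obtained by appending $\beta$ to $\pi$. Since $\cP_i=\cP_i^0\cup\cP_i^1$, some $\beta$ has $X_i\cap R\in\cP_i^\beta$. Take the smallest such $\beta$.
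\item If $X_i\cap R\in\core(\cP_i^\beta)$, append $\beta$ to $\pi$.
\item Otherwise, $X_i\cap R$ is peeled from $\cP_i^\beta$ along some open star $S$. We call this event an \emph{alarm}. Leave $\pi$ unchanged. For each player $h$, let $\cA_h$ be the fiber of $\core(\cP_h)$ at $X_h\cap R$ along $S$.

If this is the $L$-th alarm, or if $\Gamma_{j+1}$ is not a host for $\cA_1,\dots,\cA_k$, abort. Otherwise, close $S$ by setting $S_{j+1}=S$.
\end{enumerate}
\end{framed}

Each iteration appends a bit or raises an alarm, so the process ends within $T+L$ iterations.

\paragraph{Analysis.}
We first verify the invariants, and then show that the adversary can reach a complete transcript.

\begin{lemma}\label{lem:invariant}
An iteration that does not abort preserves (I1) and (I2).
\end{lemma}
\begin{proof}
Appending a bit changes only the family of the speaker, for whom (I1) is checked in Step~2. Suppose that $S$ is closed. Then (I2) holds because $\Gamma_{j+1}$ is a host. For a player $h$, let
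\[
\cF=\{y\setminus S:\ y\in\core(\cP_h)\text{ and $y$ fits $\Gamma_{j+1}$ on $S$}\},
\]
where $\cP_h$, its core and $R$ refer to the old state. Since $S\subseteq R$, a legal input that extends such a set $y$ is still legal in the new state. So $\cF$ is contained in the new family $\cP_h$. Moreover, $\cF$ contains $(X_h\cap R)\setminus S$, because some member of $\cA_h$ fits $\Gamma_{j+1}$ on $S$.

By (P1), it remains to show that $\cF$ is thick in the new state. Let $S'$ be open in the new state. Then $S'$ is disjoint from $S$, and it was open in the old state. Take $y$ as in the definition of $\cF$. The fiber of $\core(\cP_h)$ at $y$ along $S'$ has measure at least $2^{-\theta}$. For each $z$ in this fiber, $(y\setminus S')\cup z$ agrees with $y$ on $S$, so it too fits $\Gamma_{j+1}$ on $S$. Hence $z$ belongs to the fiber of $\cF$ at $y\setminus S$ along $S'$.
\end{proof}

\begin{lemma}\label{lem:noabort}
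With positive probability, the adversary does not abort.
\end{lemma}
\begin{proof}
At alarm number $j+1$, the star $S$ and the fibers $\cA_h$ are determined by the partition and by $\Gamma_1,\dots,\Gamma_j$. They are therefore independent of $\Gamma_{j+1}$. By (I1), each fiber has measure at least $2^{-\theta}$. By Lemma~\ref{lem:host} and $L\le m$, the probability of aborting for lack of a host is less than $1/2$.

Now fix $\Gamma_1,\dots,\Gamma_L$ arbitrarily. We bound the probability, over the partition, that $L$ alarms occur. The \emph{record} of such a run consists of the transcript at the last alarm and, for each $t\le L$, the length of the transcript, the bit $\beta_t$ and the star $S_t$ at alarm $t$. By~\eqref{eq:stars} and $2Tm\le m^3\le2^{\theta/4}$, the number of possible records is at most
\[
2^{T+1}\big(2Tm\,2^{\theta/4}\big)^L\le2^{T+1+\theta L/2}.
\]

Fix a possible record. It determines the state at alarm $t$, without reference to the partition. Hence it determines the speaker $i_t$, the set $R_t=K\setminus(S_1\cup\dots\cup S_{t-1})$, and the family $\cQ_t$ of members of $\cP_{i_t}^{\beta_t}$ that are peeled along $S_t$. A partition can produce this record only if all the events
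\[
B_t=\{X_{i_t}\cap R_t\in\cQ_t\},\qquad t=1,\dots,L,
\]
occur. Condition on the assignment of all pairs outside $S_t$. This determines $B_{t+1},\dots,B_L$, because $R_{t'}$ is disjoint from $S_t$ for $t'>t$. The set $X_{i_t}\cap S_t$ still has distribution $\mu_p$, so by (P2) the conditional probability of $B_t$ is less than $2^{-\theta}$. Thus
\[
\Pr[B_t\cap\dots\cap B_L]\le2^{-\theta}\Pr[B_{t+1}\cap\dots\cap B_L]
\]
for every $t$, and the record has probability at most $2^{-\theta L}$. By~\eqref{eq:params}, the probability of $L$ alarms is at most
\[
2^{T+1-\theta L/2}\le2^{1-\theta L/4}<1/2 .\qedhere
\]
\end{proof}

It remains to handle (C3). We do so by choosing an input with as few edges as possible.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a run that does not abort, and consider its final state. The transcript $\pi$ is complete, and $|W|<L\le\eps m/k$. Let $u,v\in V\setminus W$ be distinct, so that $uv\in R$.

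Consider the tuples $(y_1,\dots,y_k)$ with $y_i\in\core(\cP_i)$ for all $i$ and $uv\in y_1\cup\dots\cup y_k$. By (I1), the choice $y_i=X_i\cap R$ is one of them. Choose such a tuple that minimizes $|y_1\cup\dots\cup y_k|$.

For $w\notin W$, let $S_w=S(w,W\cup\{u,v,w\})$. This is an open star, since $|W|+3\le L+2\le2L$, and it does not contain $uv$. We claim that
\begin{equation}\label{eq:min}
|(y_1\cup\dots\cup y_k)\cap S_w|\le(1+3\delta)d .
\end{equation}
By thickness and Lemma~\ref{lem:host}, the fibers of the families $\core(\cP_i)$ at $y_i$ along $S_w$ have a host. For each $i$, replace $y_i\cap S_w$ by a member of its fiber that fits this host. The new sets lie in the cores, and their union still contains $uv$. The union is unchanged outside $S_w$, and by~\eqref{eq:fit} it has at most $(1+3\delta)d$ pairs in $S_w$. Minimality now gives~\eqref{eq:min}.

Finally, extend each $y_i$ to a legal input $E_i$ with $E_i\cap R=y_i$. These inputs produce $\pi$, and their union contains $uv$. Every vertex is the root of a star in which the union has at most $(1+3\delta)d$ pairs. For $w\notin W$ this is~\eqref{eq:min}. For $w\in W$ it follows from legality, (I2) and~\eqref{eq:fit}. A star omits at most $2L\le\delta d$ pairs at its root, so every degree is at most $(1+4\delta)d=(1+\eps)m/k$.
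\end{proof}

\subsection{A lower bound for cluster graphs}

\begin{restated}{thm:lower}\ThmLower\end{restated}

To keep the diameter small, we use a fixed graph $F$ on $V$. Place the $m$ vertices row by row in a grid with $\lceil\sqrt m\rceil$ columns, and join two vertices if they share a row or a column. All degrees in $F$ are at most $2\sqrt m$. Its diameter is at most $2$, since of any two distinct rows at least one is full.

\begin{proof}
Let $\eta=\eps/4$, $\kappa=s/\eta$ and $m=\lfloor s\Delta/(1+2\eta)\rfloor$. Then $\Delta\le s\Delta/2\le m<s\Delta$. If $m=1$ or $m<2^{11}\kappa^2\log m$, then $\Delta<2^{11}\kappa^2b$, and the claimed bound is negative for a small enough $c$. So we may assume that Theorem~\ref{thm:main} applies, with $k=s$ and with $\eta$ in place of $\eps$.

Given $E_1,\dots,E_s$, build a network as follows. For each $v\in V$ there is a cluster with nodes $(v,1),\dots,(v,s)$, in which the center $(v,1)$ is joined to the other members. For $uv\in E_i$, join $(u,i)$ to $(v,i)$. Join the centers also according to $F$. Finally, add a singleton cluster adjacent to a fixed set of $\Delta$ centers. The network has $sm+1\le s^2\Delta$ nodes and diameter at most $4$.

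Suppose that the union has maximum degree at most $(1+\eta)m/s$. Since $2\sqrt m+1\le m/\kappa=\eta m/s$, the cluster of each $v\in V$ has degree at most $(1+2\eta)m/s\le\Delta$. The singleton cluster has degree $\Delta$. So the cluster graph has maximum degree exactly $\Delta$.

Consider an algorithm that colors these instances in $q$ rounds. Player $i$ simulates the nodes $(v,i)$, whose neighborhoods depend only on $E_i$. Player $1$ also simulates the singleton. In each round, the players write all broadcast messages, or all messages on edges inside clusters, according to the model. These are the only messages that pass between players, and they take at most $2smb$ bits. After $q$ rounds, player $1$ writes the colors of the $m$ centers, using at most $mb$ bits. On inputs that violate the degree bound, any missing or malformed message or color is replaced by a default value. This defines a protocol of cost at most $2smb(q+1)$, whose transcript specifies a color for each $v\in V$.

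Assume that this cost is at most $m^2/(2^{21}\kappa^4\log\kappa)$, and take $\pi$ and $W$ from Theorem~\ref{thm:main}. Since $\eta s\Delta\ge\eta m>1$,
\[
|V\setminus W|\ge m-\eta m/s\ge(1-3\eta)s\Delta-1>(1-\eps)s\Delta .
\]
Hence $\pi$ assigns the same color to two vertices $u,v\notin W$. The theorem provides an input that produces $\pi$, satisfies the degree bound, and makes the clusters of $u$ and $v$ adjacent. The algorithm errs on this input, a contradiction. Therefore
\[
q+1>\frac{m}{2^{22}\,s\,b\,\kappa^4\log\kappa}\ge\frac{\Delta}{2^{23}\,b\,\kappa^4\log\kappa},
\]
and substituting $\kappa=4s/\eps$ completes the proof.
\end{proof}

\subsection{An $\Omega(n/\log n)$ lower bound for distance-2 coloring}

\begin{restated}{thm:square}\ThmSquare\end{restated}

\begin{proof}
Let $\eta=\eps/2$, let $m$ be large, and set $n=2m$ and $\Delta_2=\lfloor(3/2+\eta)m\rfloor$. Given $E_1$ and $E_2$, the network $G$ has nodes $V\times\{1,2\}$. Layer $i$ is a copy of $F\cup E_i$, and $(v,1)$ is joined to $(v,2)$ for every $v$. The diameter is at most $3$.

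Any two nodes in the same layer are within distance $2$. A path of length at most $2$ between the layers uses exactly one edge between them. So, for $u\ne v$, the nodes $(u,1)$ and $(v,2)$ are within distance $2$ exactly when $uv\in F\cup E_1\cup E_2$. If the union of $E_1$ and $E_2$ has maximum degree at most $(1+\eta)m/2$, then all degrees in $G^2$ are at most
\[
m+2\sqrt m+(1+\eta)m/2\le\Delta_2 .
\]

As in the previous proof, two players can simulate a $q$-round algorithm and write all its outputs at cost $O((q+1)m\log m)$. Suppose that $q\le c'm/\log m$, for a small enough constant $c'>0$ depending on $\eps$. Then Theorem~\ref{thm:main}, with $k=2$ and parameter $\eta$, gives a transcript $\pi$ and a set $W$ with $|W|\le\eta m/2$.

Any two nodes of $(V\setminus W)\times\{1,2\}$ are within distance $2$ in some network that produces $\pi$ and satisfies the degree bound. Hence $\pi$ must assign distinct colors to all these nodes. Their number is at least
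\[
(2-\eta)m>(4/3-\eps)(3/2+\eta)m\ge(4/3-\eps)\Delta_2,
\]
a contradiction.
\end{proof}

\subsection{A multi-pass lower bound for streams}
We use the usual convention that the output of a streaming algorithm is determined by its final memory.

\begin{restated}{thm:stream}\ThmStream\end{restated}

\begin{proof}
Two players run the algorithm on the stream that lists $E_1$ and then $E_2$. They write its memory after each half of each pass, at total cost $2rM$. If $n$ is large and $rM\le c'n^2$, for a small enough constant $c'>0$ depending on $\eps$, then Theorem~\ref{thm:main} applies with $m=n$, $k=2$ and parameter $\eps/4$. The coloring determined by $\pi$ must give distinct colors to all vertices outside $W$. Their number is at least $(1-\eps/8)n$, whereas $(2-\eps)\Delta\le(1-\eps/4)n$.
\end{proof}

\section{Deterministic algorithms for cluster graphs}
The algorithms in this section follow the recipe of~\cite{CPS16,Lub93}, with estimators that make no attempt to remove repetitions. For a node $x$, let $N(x)$ be the set of clusters, other than its own, that contain a neighbor of $x$. Every node learns $N(x)$ in one round, and $|N(x)|\le\Delta$. We may assume that $1\le s,\Delta\le n$.

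\begin{restated}{thm:upper}\ThmUpper\end{restated}

\begin{proof}
Let $C=\lceil(1+\eps)s\Delta\rceil$, and choose $t=O(\log n)$ with $2^t\ge2C/\eps$. The algorithm works in phases. Let $U$ be the set of uncolored clusters at the start of a phase. A seed specifies a pairwise independent hash function $h$, and each $v\in U$ tries the color $\varphi(v)=1+(h(v)\bmod C)$. For $v\notin U$, let $\varphi(v)$ be its final color. For a node $x$ in a cluster $v\in U$, define
\[
\psi_x=|\{u\in N(x):\varphi(u)=\varphi(v)\}|,
\]
and let $\psi_x=0$ for all other nodes. Node $x$ knows the identifiers and final colors of the clusters in $N(x)$, so it can evaluate $\psi_x$ on every seed.

Each equality $\varphi(u)=\varphi(v)$ has probability at most $1/C+2^{-t}\le(1+\eps/2)/C$. Each cluster in $U$ contributes at most $s\Delta$ such terms. Therefore
\[
\E\Psi\le\frac{1+\eps/2}{1+\eps}\,|U|\le(1-\eps/4)|U| .
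\]
The nodes find a seed with $\Psi\le\E\Psi$ by Lemma~\ref{lem:seed}. A cluster in $U$ keeps its color if all its members have $\psi_x=0$, and announces this to its neighbors in $O(1)$ rounds. The coloring remains proper, and at most $\Psi$ clusters remain uncolored. Hence $O(\eps^{-1}\log n)$ phases suffice.
\end{proof}

\begin{restated}{thm:mis}\ThmMIS\end{restated}

\begin{proof}
A cluster is removed once it or one of its neighbors joins the independent set. We consider only the remaining clusters and their nodes, and restrict $N(x)$ accordingly. There is one stage for each $a=2^{\lceil\log n\rceil},\dots,4,2,1$. At the start of a stage, $|N(x)|\le a$ for all $x$. A node is \emph{heavy} if $|N(x)|>a/2$, and the goal of the stage is to leave no heavy nodes.

In a phase, clusters are marked pairwise independently with a probability $r$ that is a power of two in the interval $(1/(8sa),1/(4sa)]$. A marked cluster with no marked neighbor joins the independent set. Let $\xi_u$ indicate that cluster $u$ is marked. For a heavy node $x$, define
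\[
\psi_x=\sum_{u\in N(x)}\xi_u\Big(1-\sum_{u'\in N(x)\setminus\{u\}}\xi_{u'}-\sum_{x'\in u}\ \sum_{w\in N(x')}\xi_w\Big),
\]
and let $\psi_x=0$ for all other nodes. The term of $u$ is positive only if $u$ is the unique marked cluster in $N(x)$ and has no marked neighbor. Thus $\psi_x\le1$, and if $\psi_x>0$ then the cluster of $x$ is removed. By pairwise independence, each heavy node satisfies
\[
\E\psi_x\ge|N(x)|\,r\,(1-ar-sar)\ge\frac a2\cdot\frac1{8sa}\cdot\frac12=\frac1{32s}.
\]

Given a prefix of the seed, each node $x'$ in a cluster $u$ computes the conditional expectation of $\sum_{w\in N(x')}\xi_u\xi_w$. The center of $u$ adds these values and passes the sum, through the members, to all adjacent nodes. This takes $O(1)$ rounds, and a heavy node can compute the other terms by itself. By Lemma~\ref{lem:seed}, the nodes find a seed that removes at least a $1/(32s)$ fraction of the heavy nodes.

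Hence $O(s\log n)$ phases complete a stage, and there are $O(s\log^2n)$ phases in total. After the last stage, the remaining clusters have no remaining neighbors, and they all join the independent set.
\end{proof}

\section{Discussion}
An estimator that counts neighbors with repetition loses a factor of $s$. For MIS, this loss can be absorbed in the running time. For coloring, we have shown that it must be paid in colors, and that no other fast deterministic method avoids it. The gap between randomized and deterministic algorithms is nearly linear in $n$ already when each neighbor is counted at most twice.

Our lower bounds concern palettes whose size is governed by the number of \emph{distinct} neighbors. They do not apply to $(\Delta+1)$-coloring of the network itself, or to distance-$2$ coloring with $\Delta(G)^2+1$ colors. They also do not apply to the unicast congested clique.

Several quantitative questions remain. We do not expect the dependence on $s$ in Theorem~\ref{thm:lower} to be tight. For stars of unrestricted size, it rules out $\Delta^{5/4-\gamma}$ colors in polylogarithmic time for every constant $\gamma>0$, and it would be interesting to know whether the true threshold is $\Delta^2$. Likewise, we do not know whether the constant $4/3$ in Theorem~\ref{thm:square} can be replaced by an arbitrarily large one.

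\end{document}
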